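# The Optimal Ergodic Rate of Asynchronous Stochastic Gradient Methods for Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous stochastic gradient MCMC has been proposed as a global optimizer with an ergodic rate of $\mathcal O(1/\sqrt N)$ and a linear speedup. In this study, we determine how far any method that sees only gradients can go. For an average of $n$ smooth functions on $\mathbb R^d$, and $N$ gradient evaluations delayed by $l$ steps, we find the minimax ergodic error up to a factor that depends only on $d$. For a fixed dataset, the rate is $N^{-3/5}$ when $d\le3$ and $N^{-2/d}$ when $d\ge4$, so $1/\sqrt N$ is the optimal rate only in dimension four. For $n\ge N^{2/3}$, the rate is $N^{-1/3}$ up to dimension six. From dimension six on, the size of the dataset does not matter. Staleness adds a term $l/N$, which gives the exact range of linear speedup. No logarithmic factor is lost in any regime.

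## 1 Introduction

Stochastic gradient Markov Chain Monte Carlo (SG-MCMC) methods can leave local minima without ever evaluating the objective. This has made them candidates for the global solution of

$$\theta^\star\in\arg\min_{\theta\in\mathbb R^d}\Big\{U(\theta)\triangleq\frac1n\sum_{i=1}^nU_i(\theta)\Big\},\tag{1}$$

where each $U_i$ is a smooth, possibly non-convex loss attached to one data point.

Şimşekli et al. (2018) developed such a method, called as-L-BFGS, in which asynchronous workers compute quasi-Newton updates from overlapping subsamples. They measured its quality by the *ergodic error* $\mathbb E\hat U_N-U^\star$, where $\hat U_N\triangleq N^{-1}\sum_{t\le N}U(\theta_t)$ and $U^\star\triangleq U(\theta^\star)$. For step-size $h$, inverse temperature $\beta$ and delays at most $l$, they obtained the bound

$$\mathcal O\Big(\frac1{Nh}+\max(1,l)h+\frac1\beta\Big),\tag{2}$$

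and interpreted it as a global rate of $1/\sqrt N$ with a linear speedup. However, the constant in (2) comes from an assumption on a Poisson equation and depends on $U$ and $\beta$. The bound therefore leaves open whether this rate is attainable, and whether a better preconditioner or temperature schedule could improve it.

We answer both questions for the whole class of methods that access (1) through gradients. Such a method can compare two wells only by integrating the gradient across the barrier between them, and the ergodic error charges it for every evaluation on that barrier. This creates a quadrature problem that persists even when the gradients are exact. We prove a lower bound from this obstruction and construct an algorithm that matches it for all $n$, $N$, $l$ and $d$.

## 2 Technical Background

**Preliminaries:** At iteration $t=1,\dots,N$, an algorithm chooses $\theta_t\in\mathbb R^d$ and an index $i_t$, and a worker computes $\nabla U_{i_t}(\theta_t)$. The choice may depend on internal randomness and on the replies to iterations $1,\dots,t-l-1$. Indices may be reused. A system of $W$ equally fast workers corresponds to $l=W-1$, and an algorithm for delay $l$ also works under any schedule with delays at most $l$.

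The *cost* of a query at $\theta$ is $\Delta(\theta)\triangleq U(\theta)-U^\star$. The ergodic error is thus the expected total cost divided by $N$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $d$, and $\|X\|_p\triangleq(\mathbb E|X|^p)^{1/p}$.

**The as-L-BFGS algorithm:** One update of as-L-BFGS uses a bounded number $b$ of component gradients, all at the iterate that the worker last received. Every iterate except the initial one is sent to a single worker. Listing these evaluations gives an algorithm in our sense, whose first $N$ queries cost at most $b[N(\hat U_N-U^\star)+W\Delta(\theta_0)]$. Our lower bounds for $l=0$ therefore apply to as-L-BFGS under any tuning, up to the factor $b$ and an additive $\mathcal O(W/N)$.

**Global optimization and bandits:** The lower bound $N^{-2/d}$ for functions with Lipschitz gradient is classical (Nemirovski & Yudin, 1983). The grid search that attains it for the final point uses function values and has constant ergodic error. Guarantees for Langevin methods depend on a spectral gap that can be exponentially small in $\beta$ (Raginsky et al., 2017). The delayed non-convex methods of Lian et al. (2015) and Jiang et al. (2026) target stationary points.

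With noisy function values, the ergodic rate is $N^{-2/(d+4)}$ up to logarithms (Liu et al., 2021), and Paquier et al. (2026) give the sharp rate for the final point. Shekhar & Javidi (2021) consider values and gradients together. In these models, two wells can be compared without visiting the barrier.

The closest work we know is that of Cesa-Bianchi et al. (2025). They obtain regret $N^{2/3}$, up to logarithms, for a one-dimensional welfare objective that contains an integral of the observed response. This is an instance of costly information in partial monitoring (Bartók et al., 2014), and our exponent $1/3$ has the same origin. To our knowledge, the exponent $3/5$, the dependence on $n$ and $d$, and the matching upper bounds are new.

**Tools:** We use several known ideas:

- Stratified quadrature and its lower bound by random bumps are due to Bakhvalov (1959).
- Evaluating one summand at two points underlies both variance reduction (Johnson & Zhang, 2013) and overlapping batches (Berahas et al., 2016).
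- Our decomposition across scales is of multilevel type (Heinrich, 2001), and adaptive partitions are standard for bandits (Bubeck et al., 2011).
- For finitely many arms, Even-Dar et al. (2006) removed the union-bound logarithm, and Joulani et al. (2013) obtained additive delay penalties.

## 3 Asynchronous Multiscale Search

In this section, we describe the algorithm that attains the optimal rate. It refines a partition of $Q_0\triangleq[0,1)^d$ where $U$ appears to be low, and it recovers differences of $U$ by integrating gradients along random paths.

A dyadic cube $Q\subseteq Q_0$ of level $k$ is half-open, with side $r_Q=2^{-k}$, volume $|Q|$ and parent $Q^+$. A *tree* $\mathcal T$ is a finite set of such cubes, obtained from $\{Q_0\}$ by repeatedly adding all $2^d$ children of a leaf. Its leaves, denoted by $P$, partition $Q_0$. Fix a tree whose levels are at most $j$, and an accuracy $\delta\le4^{-j}$. Sums over cubes range over $\mathcal T$.

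Draw independent uniform points $z_Q\in Q$, and let $L_Q$ be the first-order Taylor polynomial of $U$ at $z_Q$. Define $\phi_Q\triangleq L_Q-L_{Q^+}$ and $\phi_{Q_0}\triangleq L_{Q_0}-U(z_{Q_0})$. For every leaf $P$,

$$U(z_P)-U(z_{Q_0})=\sum_{Q\supseteq P}\phi_Q(z_P).\tag{3}$$

For $Q\ne Q_0$, join $z_{Q^+}$ to $z_Q$ by changing the coordinates one at a time, in order. Cutting the $d$ legs of this path at the boundaries of the leaves gives segments, which we call *pieces*. The *sites* of $Q$ are these pieces and the two endpoints. Each site $s$ lies in a leaf $P(s)\subset Q^+$. Its weight is $\omega_s=r_{P(s)}^2$ for a piece and $\omega_s=r_Qr_{P(s)}$ for an endpoint. Put $w_Q=\sum_s\omega_s$ and $w_{Q_0}=1$, and define

$$a_Q=\frac{w_Q}{r_Q^2},\qquad\eta_Q=a_Q^{3/5},\qquad A_Q=1+\sum_{Q'\supseteq Q}\eta_{Q'},\qquad\delta_Q=\frac{\delta\,\eta_Q}{A_Q^2},\qquad b_Q=|Q|\eta_QA_Q^4.$$

All these numbers are known to the algorithm. Since $\eta_Q/A_Q^2\le(A_Q-\eta_Q)^{-1}-A_Q^{-1}$, telescoping gives

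$$\sum_{Q\supseteq P}\delta_Q\le\delta\quad\text{for every leaf }P.\tag{4}$$

For each integer $v\ge0$, Lemma S2 constructs an estimate $\hat\phi_Q^v$ of *grade* $v$, with error of order $2^{-v/2}\delta_Q$. It uses one *batch*, that is, a list of queries chosen without seeing their replies. Every estimate uses fresh randomness. The *score* of a leaf is the right side of (3), with each $\phi_Q$ replaced by its latest estimate.

> **Algorithm 1: Master node.** Input: $J$. Set $\mathcal T_0=\{Q_0\}$ and $x_{-1}=0$.
>
> For each phase $j=0,\dots,J$:
>
> 1. Set $\mathcal T=\mathcal T_j$ and $\delta=2^{-J-j}$. Draw new points $z_Q$. Declare all leaves *survivors*.
> 2. For each stage $i=1,\dots,d$, draw new grade-0 estimates for all cubes. For every $R\in\mathcal T$ of level $\max(j-i\lceil j/d\rceil,0)$, run Algorithm 2 and keep only its output among the survivors in $R$.
> 3. Let $\hat P$ be the last survivor, and set $x_j=z_{\hat P}$.
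> 4. If $j<J$, draw new grade-0 estimates for all cubes. Form $\mathcal T_{j+1}$ by splitting each leaf of level $j$ whose score is at most the score of $\hat P$ plus $d\,4^{-j}$.
>
> Stay at $x_J$ afterwards.

> **Algorithm 2: Selection inside $R$.** Set $\Sigma_R=\sum_{Q\subseteq R}b_Q$.
>
> The *refinement* $(Q,v)$, for $v\ge1$, replaces $\hat\phi_Q^{v-1}$ by $\hat\phi_Q^v$. Its *price* is $16^vb_Q$. It raises an *alarm* if $\sup_Q|\hat\phi_Q^v-\hat\phi_Q^{v-1}|>2^{-v/4}\delta_Q$.
>
> Repeat the following *attempt*:
>
> 1. Choose a survivor $P\subseteq R$ with the lowest score.
> 2. In order of increasing price, perform the remaining refinements $(Q,v)$ with $P\subseteq Q\subseteq R$ and price at most $\Sigma_R$.
> 3. At the first alarm, begin a new attempt. If there is no alarm, return $P$.

The calls to Algorithm 2 within a stage run side by side, each contributing one refinement to a common batch. After each batch of phase $j$, the algorithm spends $l$ iterations at $x_{j-1}$ while the replies arrive. The whole procedure is cut off after $N$ iterations.

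The weights and alarms are designed for $d=6$, where all scales can be equally hard. The weights prevent the costs of different scales from adding up. The alarms let us charge the work spent on a misleading leaf to an unlikely estimation error, which avoids the logarithm of a union bound.

## 4 Theoretical Analysis

We first state the assumptions, then bound the ergodic error from below and from above. The proofs are deferred to the supplementary document.

**H1.** *Each $U_i$ is differentiable, and $\nabla U_i$ is 1-Lipschitz.*

**H2.** *For all $\theta$, $\ n^{-1}\sum_i|\nabla U_i(\theta)-\nabla U(\theta)|^2\le1$.*

**H3.** *$U$ has a global minimizer $\theta^\star$ in $Q_0$.*

The first two are normalized smoothness and variance conditions, and the third fixes the search region. Let $\mathcal E(N,n,l)$ be the infimum over algorithms of the worst-case ergodic error under H1–H3. Our first result shows that any improvement on $1/\sqrt N$ needs randomization.

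**Proposition 1.** *Every deterministic algorithm has worst-case ergodic error $\gtrsim\min(1,\sqrt{n/N})$ under H1–H3.*

For randomized algorithms, the difficulty is described by

$$\Psi(x)\triangleq\min\{x^2,(nx)^{2/3}\},\qquad B(\varepsilon)\triangleq\max_{\sqrt\varepsilon\le r\le1}r^{2-d}\,\Psi(r^2/\varepsilon),\qquad0<\varepsilon\le1.\tag{5}$$

This formula has a simple reading. There is room for $r^{-d}$ wells of width $r$, with barriers of height $r^2$. Measuring the depth of one well to accuracy $\varepsilon$ takes $\Psi(r^2/\varepsilon)$ queries on its barrier. The two terms of $\Psi$ correspond to subsampling the data and to randomized quadrature over all the data.

**Lemma 1.** *For $0\le l\le N$ and every $\varepsilon\in(0,1]$,*
$$N\,\mathcal E(N,n,l)\gtrsim\min\{N\varepsilon,B(\varepsilon)\}+l.$$

**Lemma 2.** *Under H1–H3, the expected total cost of Algorithm 1 is $\lesssim N4^{-J}+B(4^{-J})+l$.*

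Balancing the two bounds gives our main result.

**Theorem 1.** *For all $d,n,N\ge1$ and $0\le l\le N$,*

$$\mathcal E(N,n,l)\asymp\varepsilon_N+\frac lN,\qquad
\varepsilon_N\triangleq\begin{cases}
\min\{N^{-1/3},\ n^{2/5}N^{-3/5}\},&d\le3,\\
\min\{N^{-1/3},\ n^{1/4}N^{-1/2}\},&d=4,\\
\min\{N^{-1/3},\ n^{1/10}N^{-2/5}\},&d=5,\\
N^{-2/d},&d\ge6.
\end{cases}$$

Hence a uniform error of order $1/\sqrt N$ is attainable exactly when $l=\mathcal O(\sqrt N)$ and either $d\le3$ with $n=\mathcal O(N^{1/4})$, or $d=4$ with $n=\mathcal O(1)$. When the number of passes $N/n$ is bounded, no method improves on $N^{-1/3}$, even in dimension one.

The theorem also settles the range of linear speedup. With $W$ workers, the optimal serial error is retained if and only if $W=\mathcal O(N\varepsilon_N)$. For $d\le3$, this threshold grows from $N^{2/5}$ for a fixed dataset to $N^{2/3}$ for a large one.

Since the constant in (2) depends on the objective, one may hope that such constants permit a better exponent. The next result rules this out. It is an individual lower bound in the sense of Györfi et al. (2002).

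**Theorem 2.** *Fix $d$, $n$, a positive sequence $\alpha_N\to0$, and an algorithm for each horizon $N$. There is a single instance satisfying H1–H3, with $C^2$ summands, quadratic growth and a unique minimizer, on which*
$$\mathbb E\hat U_N-U^\star\ge\alpha_NN^{-\min(3/5,\,2/d)}\quad\text{for infinitely many }N.$$

These results do not contradict (2) at a fixed temperature. They limit what any choice of $h$, $\beta$ and preconditioner can achieve from smoothness and bounded variance.

## 5 Conclusion

We determined the minimax ergodic error of gradient-based global optimization for every dataset size, delay and fixed dimension. For a fixed dataset, the rate $1/\sqrt N$ can be improved to $N^{-3/5}$ when $d\le3$, is optimal when $d=4$, and is unattainable when $d\ge5$. The matching algorithm is a theoretical benchmark: its constants grow rapidly with $d$, and it stores a partition of the search region. We leave open whether a limited-memory method can attain the same rates.

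---

# Supplementary Document

## 1 The Hard Instances

Fix a smooth non-increasing function $\chi$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Let $c_0=1/\max(\sup|\chi'|,\sup|\chi''|)$. Fix a smooth $G\ge0$ that vanishes on $[0,1]^d$, grows quadratically and has a 1-Lipschitz gradient.

Given $r\in(0,1]$, put $\varrho=r/12$. The unit cube contains $K=\lfloor2/r\rfloor^d\ge\max(2,r^{-d})$ disjoint open balls of radius $3\varrho$, which we call *cells*. Let $\rho_k(\theta)$ be the distance from $\theta$ to the centre of cell $k$, divided by $\varrho$. For an integer $m\ge1$ and bits $y_{kij}\in\{0,1\}$, define

$$U_i=G-c_0\varrho^2\sum_{k=1}^K\Big[\chi(\rho_k-1)+\frac1{m^2}\sum_{j=1}^my_{kij}\,\chi\big(m(\rho_k-2)-j+1\big)\Big].\tag{S1}$$

Each cell has a flat *core* $\{\rho_k\le1\}$ and $m$ *shells*, which subdivide $\{2<\rho_k<3\}$. It carries $T=nm$ bits, whose mean we denote by $\bar y_k$. The minimum of $U$ on the cell is $-c_0\varrho^2(1+\bar y_k/m)$, and it is attained on the core.

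The terms of (S1) vary on disjoint sets. Each radial term has gradient and Hessian of norm at most 1, so H1–H3 hold. We will use three properties.

**(a)** A reply depends on at most one bit. It depends on a bit of cell $k$ only if the query lies in a shell of that cell.

**(b)** A query in a shell costs at least $c_0\varrho^2$, by comparison with the core of the same cell.

**(c)** If $\bar y_k\ge\bar y_{k'}+\mu$ for all $k'\ne k$, then every query outside cell $k$ costs at least $c_0\varrho^2\mu/m$.

## 2 Proof of Proposition 1

Take $r=1$ and $m=\lceil\sqrt{N/n}\,\rceil$, and run the algorithm with all bits zero. If it makes at least $T/2$ shell queries, (b) gives a cost $\gtrsim nm\ge\sqrt{nN}$.

Otherwise, choose a cell that receives at most $N/2$ queries, and set all its unread bits to one. The run is unchanged, and (c) holds with $\mu=1/2$. The cost is then $\gtrsim N/m\gtrsim\min(N,\sqrt{nN})$. ∎

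## 3 Proof of Lemma 1

**The delay term.** Take $r=m=1$. Consider the two instances in which exactly the bits of cell 1, or exactly those of cell 2, equal one. By (c), their costs sum to at least $c_0\varrho^2$ at every point. The first $l$ queries have the same law in both instances, so one of them has expected cost $\gtrsim l$.

**Parameters.** Now fix $r\in[\sqrt\varepsilon,1]$. Put $x=r^2/\varepsilon$ and $M=\Psi(x)\ge1$, and set

$$m=8\lceil M/n\rceil,\qquad g=\Big\lceil\frac T{8\sqrt M}\Big\rceil,\qquad\mu=\frac gT,\qquad S=\lfloor M/16\rfloor.$$

Since $T\ge8M$, we have $1/(8\sqrt M)\le\mu\le1/(4\sqrt M)$. If $x\le\sqrt n$, then $m\sqrt M=8x$. Otherwise $M>n$, and $m\sqrt M\le16M^{3/2}/n=16x$. In both cases,

$$c_0\varrho^2\mu/m\gtrsim r^2/x=\varepsilon.\tag{S2}$$

Under $\mathbb P_0$, each cell has exactly $T/2$ ones, placed uniformly at random and independently of the other cells. The law $\mathbb P_k$ is the same, except that cell $k$ has $T/2+g$ ones.

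**Coupling.** By exchangeability, the distinct bits that an adaptive algorithm reads in a cell can be generated as successive draws without replacement from an urn. Consider cell $k$, and any outcome of $u<S\le T/4$ draws. Under $\mathbb P_0$, the next bit equals one with some probability $p\in[1/3,2/3]$. Under $\mathbb P_k$, this probability is $p'=p+g/(T-u)$. The relative entropy of the second law with respect to the first is at most

$$\frac{(p'-p)^2}{p(1-p)}\le8\mu^2.$$

By the chain rule and Pinsker's inequality, the laws of the first $S$ draws are within total variation $2\mu\sqrt S\le1/8$. Couple these draws optimally, and use the same randomness for the other cells and for the algorithm. By (a), outside an event of probability $1/8$, the two runs coincide whenever the run under $\mathbb P_0$ makes at most $S$ queries in the shells of cell $k$.

**Conclusion.** Let $S_k$ be the number of those queries. If $\mathbb E_0\sum_kS_k\ge K(S+1)/4$, then (b) shows that the expected cost under $\mathbb P_0$ is $\gtrsim r^{2-d}M$.

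Otherwise, Markov's inequality gives $K^{-1}\sum_k\mathbb P_0(S_k>S)\le1/4$. At most one of the $K\ge2$ cells receives more than $N/2$ queries. Hence, for some $k$, with $\mathbb P_0$-probability at least $1/4$, we have $S_k\le S$ and at least $N/2$ queries fall outside cell $k$. By the coupling, this event has $\mathbb P_k$-probability at least $1/8$. By (c) and (S2), the expected cost under $\mathbb P_k$ is $\gtrsim N\varepsilon$.

In either case, some fixed choice of bits has expected cost $\gtrsim\min\{N\varepsilon,r^{2-d}\Psi(r^2/\varepsilon)\}$. Maximizing over $r$ and combining with the delay bound proves the lemma. ∎

## 4 Proof of Lemma 2

### 4.1 Preliminaries

Smoothness gives $|\nabla U|^2\le2\Delta$, and

$$\Delta(\theta)\le\tfrac12|\theta-\theta^\star|^2,\qquad\Delta(\theta')\le2\Delta(\theta)+|\theta-\theta'|^2.\tag{S3}$$

The algorithm treats a query in a leaf $P$ as if it cost $r_P^2$. We measure the discrepancy by

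$$\lambda_P\triangleq r_P^{-2}\sup_P\Delta,\qquad\Phi(\mathcal T)\triangleq1+\sum_P|P|\lambda_P^4.$$

The proof relies on Lemmas S1–S3, which are established in Section 7.

### 4.2 Proof of Lemma 2

Let $q_j=2^{j-J}$, so that phase $j$ has $\delta=q_j4^{-j}$. For a leaf $Q$ tested in Step 4 of that phase, let $Z_{j,Q}$ be the absolute error of the score difference as an estimate of $U(z_Q)-U(x_j)$. By (3), (4) and Lemma S2, conditionally on everything before Step 4,

$$\|4^jZ_{j,Q}\|_{20}\lesssim q_j.\tag{S4}$$

**Quality of $x_j$.** Let $F_i$ be the event that the level-$i$ cube $Q$ containing $\theta^\star$ is tested in phase $i$ and is not split. By (S3), $U(z_Q)-U(x_i)\le\frac d24^{-i}$. Thus $F_i$ requires $4^iZ_{i,Q}>d/2$, and $\mathbb P(F_i)\lesssim q_i^{20}$.

In phase $j$, the leaf containing $\theta^\star$ has level $j$, unless some $F_i$ with $i<j$ occurred, in which case it has level $i$. Therefore $\Delta(x_j)\le4^{-j}(d/2+Y_j)$, where

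$$Y_j=\frac d2\sum_{i<j}4^{j-i}\mathbf 1_{F_i}+4^j\Big(U(x_j)-\min_PU(z_P)\Big).$$

By Lemma S3,

$$\|Y_j\|_4\lesssim\sum_{i<j}4^{j-i}q_i^5+q_j\lesssim q_j,\qquad\text{and hence}\qquad\mathbb E\Delta(x_j)\lesssim4^{-j}.\tag{S5}$$

**Quality of the trees.** If $Q$ is split in phase $i$, then $\Delta(z_Q)\le\Delta(x_i)+d4^{-i}+Z_{i,Q}$. By (S3), each child $P$ of $Q$ has $\lambda_P\lesssim1+Y_i+4^iZ_{i,Q}$. Also $\lambda_{Q_0}\le d/2$. The leaves have total volume one, so (S4) and (S5) give

$$\mathbb E\Phi(\mathcal T_j)\lesssim1+\sum_{i<j}\mathbb E\Big[Y_i^4+\sum_{Q\in\mathcal T_i\text{ of level }i}|Q|(4^iZ_{i,Q})^4\Big]\lesssim1+\sum_{i<j}q_i^4\lesssim1.$$

**Total cost.** By Lemma S3, the batches of phase $j$ therefore have expected cost $\lesssim B(2^{-J-j})$. Definition (5) implies $B(2\varepsilon)\le2^{-2/3}B(\varepsilon)$, so these costs sum to $\lesssim B(4^{-J})$.

By Lemma S3 and (S5), the waiting periods have expected cost

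$$\lesssim l\sum_{j\ge0}2^j(j+1)^24^{-j}\lesssim l.$$

The final stay at $x_J$ has expected cost $\lesssim N4^{-J}$. All costs are non-negative, so cutting the procedure off after $N$ iterations can only reduce the total. ∎

## 5 Proof of Theorem 1

The expression maximized in (5) equals $r^{6-d}\varepsilon^{-2}$ for $r^2\le\varepsilon\sqrt n$, and $r^{10/3-d}(n/\varepsilon)^{2/3}$ otherwise. Its maximum is attained at $r=1$ for $d\le3$, at $r^2=\min(1,\varepsilon\sqrt n)$ for $d\in\{4,5\}$, and at $r^2=\varepsilon$ for $d\ge6$. Thus

$$B(\varepsilon)=\begin{cases}
\min\{\varepsilon^{-2},\,(n/\varepsilon)^{2/3}\},&d\le3,\\
\min\{\varepsilon^{-2},\,n^{(6-d)/4}\varepsilon^{1-d/2}\},&d=4,5,\\
\varepsilon^{1-d/2},&d\ge6.
\end{cases}$$

In each case, $B(\varepsilon_N)=N\varepsilon_N$. The lower bound is Lemma 1 with $\varepsilon=\varepsilon_N$. Since $B$ is decreasing, the upper bound follows from Lemma 2 with the largest $J$ such that $4^{-J}\ge\varepsilon_N$. ∎

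## 6 Proof of Theorem 2

Write $\gamma=\min(3/5,2/d)$, so that $\varepsilon_N\ge N^{-\gamma}$. We construct instances $U^{(k)}$ and nested closed cubes $D_k$, such that on $D_k$ every summand is constant and $U^{(k)}$ is minimal. Start with $U_i^{(0)}=G$, $D_0=[0,1]^d$ and $N_0=0$.

At step $k$, use (S1) with $U_i^{(k-1)}$ in place of $G$, with $c_0/k$ in place of $c_0$, and with the cells rescaled into $D_{k-1}$. Conditions H1–H3 and properties (a)–(c) are preserved. The proof of Lemma 1 then gives a constant $c_k>0$, independent of $N$, such that for each $N$ some instance of this form has ergodic error at least $c_kN^{-\gamma}$. Choose $N_k>N_{k-1}$ with $2\alpha_{N_k}\le c_k$, and let $U^{(k)}$ be the corresponding instance.

Place $2N_k$ disjoint closed cubes of diameter at most $2^{-k}$ in the core of a deepest new cell. Every run of length $N_k$ avoids at least half of them. Let $C_k$ be the total cost of the run on $U^{(k)}$. By averaging, one of the cubes, which we call $D_k$, satisfies

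$$\mathbb E\big[C_k\mathbf 1\{\text{the run avoids }D_k\}\big]\ge\tfrac12\mathbb EC_k\ge\alpha_{N_k}N_k^{1-\gamma}.\tag{S6}$$

The successive perturbations and their gradients are uniformly summable. Their Hessians are non-zero on disjoint sets and have norms at most $1/k$. Hence the summands converge to $C^2$ functions, which satisfy H1 and H2 and grow quadratically.

Outside $D_k$, the limit instance agrees with $U^{(k)}$, and $U^\star\le\min U^{(k+1)}<\min U^{(k)}$. Its only minimizer is therefore the single point of $\bigcap_kD_k$, and H3 holds. A run that avoids $D_k$ is the same on $U$ as on $U^{(k)}$, and costs at least as much on $U$. The claim follows from (S6). ∎

## 7 Technical Lemmas

Throughout this section, the tree $\mathcal T$ is fixed, its levels are at most $j$, and $\delta\le4^{-j}$. Define $\Lambda_Q=w_Q^{-1}\sum_s\omega_s\lambda_{P(s)}$ for $Q\ne Q_0$, and $\Lambda_{Q_0}=1$.

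The leaves that meet one leg of the path of $Q$ have sides at most $r_Q$, and these sides sum to at most $2r_Q$. Together with the endpoint weights, this gives

$$2^{-j}\le a_Q\le2d+2.\tag{S7}$$

In particular, $\eta_Q\lesssim1$.

**Lemma S1.** *With expectation over the points $z_Q$, we have $\mathbb E\sum_Qb_Q(1+\Lambda_Q^2)\lesssim\Phi(\mathcal T)$.*

*Proof.* For numbers $\nu_P\ge0$ and $Q\ne Q_0$, let

$$\Xi_Q(\nu)=\sum_s(\omega_s/r_Q^2)^{3/5}\nu_{P(s)}.$$

The $d-1$ fixed coordinates of a leg are independent, with densities at most $1/r_Q$. So the leg meets a leaf $P\subset Q^+$ with probability at most $(r_P/r_Q)^{d-1}$. An endpoint lies in $P$ with probability at most $(r_P/r_Q)^d$. Therefore

$$|Q|\,\mathbb E\Xi_Q(\nu)\le(d+2)\sum_{P\subset Q^+}|P|\nu_P(r_P/r_Q)^{1/5}.$$

A given leaf occurs here for at most $2^d$ cubes $Q$ of each side $r_Q\ge r_P$. Summing the geometric series gives, for every $R\in\mathcal T$,

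$$\sum_{Q\subsetneq R}|Q|\,\mathbb E\Xi_Q(\nu)\lesssim\sum_{P\subseteq R}|P|\nu_P.$$

Subadditivity of $u\mapsto u^{3/5}$ gives $\eta_Q\le\Xi_Q(1)$. Combined with Jensen's inequality, it also gives $\eta_Q\Lambda_Q^4=(a_Q\Lambda_Q^{20/3})^{3/5}\le\Xi_Q(\lambda^4)$. Thus

$$\sum_{Q\subsetneq R}|Q|\,\mathbb E\eta_Q\lesssim|R|,\qquad\mathbb E\sum_Q|Q|\eta_Q\Lambda_Q^4\lesssim\Phi(\mathcal T).\tag{S8}$$

We turn the first bound into a moment bound by the argument of Khasminskii (1959). Let $X$ be an independent uniform point of $Q_0$, and let $R_k$ be the dyadic cube of level $k$ that contains it. Put $\zeta_k=\eta_{R_k}$ if $R_k\in\mathcal T$, and $\zeta_k=0$ otherwise. Let $\mathcal F_k$ be generated by $R_k$ and all points $z_Q$ of level at most $k$.

The variable $\zeta_k$ is $\mathcal F_k$-measurable. For $Q$ of level at least $k+2$, $\eta_Q$ is independent of $(X,\mathcal F_k)$. Using (S7) for levels $k$ and $k+1$, and (S8) for the rest, we get $\mathbb E[\sum_{i\ge k}\zeta_i\mid\mathcal F_k]\le C$, where $C$ depends only on $d$. Successive conditioning yields

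$$\mathbb E\Big(\sum_i\zeta_i\Big)^9\le9!\sum_{i_1\le\dots\le i_9}\mathbb E[\zeta_{i_1}\cdots\zeta_{i_9}]\le9!\,C^9.$$

Consequently, $\mathbb E\sum_Q|Q|\eta_QA_Q^8\le\mathbb E(1+\sum_i\zeta_i)^9\lesssim1$. We conclude by (S8) and the inequality $A^4(1+\Lambda^2)\le2A^8+\Lambda^4$, valid for $A\ge1$. ∎

**Lemma S2.** *Condition on the points. For each $Q$ and $v\ge0$, one batch produces an affine function $\hat\phi_Q^v$ whose error $e_Q^v\triangleq\sup_Q|\hat\phi_Q^v-\phi_Q|$ satisfies $\|e_Q^v\|_{20}\lesssim2^{-v/2}\delta_Q$. The expected cost of the batch is $\lesssim2^vB(\delta)\,b_Q\eta_Q^{1/3}\Lambda_Q$.*

*Proof.* Drop the subscript $Q$ from $r,w,a,A,\Lambda$. Put $\tau=2^{-v/2}\delta_Q$ and $\kappa=r^2/\delta\ge1$. Since $r^2\Psi(\kappa)\le|Q|B(\delta)$, it suffices to achieve an expected cost

$$\lesssim2^vr^2\Psi(\kappa)\,a^{4/5}A^4\Lambda.\tag{S9}$$

It also suffices to achieve mean squared error $\lesssim\tau^2$ at each vertex of $Q$. Indeed, take 21 independent copies and form the coordinatewise median of the coefficients $(\hat\phi(z_Q),r\nabla\hat\phi)$. A median errs by more than $u\tau$ only if at least 11 copies do, which has probability $\lesssim u^{-22}$. This gives the twentieth moment.

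For the root, we only need $\nabla U(z_{Q_0})$. Use $\lceil\tau^{-2}\rceil$ random summands or all $n$ summands, whichever is fewer. The accuracy follows from H2. There are $\lesssim2^v\Psi(\kappa)$ queries, each costing at most $d/2$.

For $Q\ne Q_0$, the fundamental theorem of calculus gives

$$\phi_Q(\theta)=\sum_s\mathbb E[\nabla U(y_s)]\cdot u_s(\theta).$$

Here $y_s$ is uniform on the site $s$. The vector $u_s$ is the displacement along $s$ for a piece, $\theta-z_Q$ for the endpoint $z_Q$, and $z_{Q^+}-\theta$ for the endpoint $z_{Q^+}$. Note that $\sum_su_s=0$.

*Case 1: $\kappa\le\sqrt n$.* Make a list that contains each piece once and each endpoint $\lceil1/a\rceil$ times, dividing the vector of an endpoint equally among its copies. The listed vectors sum to zero, and their squared norms sum to $\lesssim w$ on the closure of $Q$.

For each entry, independently draw a uniform index $i$, a uniform point $y$ on its site, and a uniform point $y'$ on the site of a uniformly chosen entry. Add up the terms

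$$\big(\nabla U_i(y)-\nabla U_i(y')\big)\cdot u,$$

where $u$ is the vector of the entry. The law of $y'$ is the same for all entries, so the sum is unbiased. By H1, its variance is $\lesssim r^2w$.

An endpoint in a leaf $P$ has $a\ge r_P/r$, and hence $\lceil1/a\rceil r_P^2\le2rr_P$. So the points $y$ cost at most $2w\Lambda$ in total. The points $y'$ have the same expected total cost as the points $y$. Now average $\lceil r^2w/\tau^2\rceil$ independent repetitions. Since $r^2w/\tau^2=2^v\kappa^2a^{-1/5}A^4\gtrsim1$, the cost satisfies (S9).

*Case 2: $\kappa>\sqrt n$.* Evaluate all $n$ gradients at both endpoints. Cut each piece into $m=\lceil(w^2/(n\tau^2))^{1/3}\rceil$ equal parts. For each part and each index $i$, estimate the line integral of $\nabla U_i$ from one independent uniform point, and then average over $i$. The resulting estimate of $\phi_Q$ is unbiased. By H1, its variance is at most

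$$\frac1n\sum_{\text{pieces }s}m\Big(\frac{r_{P(s)}}m\Big)^4\le\frac{w^2}{nm^3}\le\tau^2.$$

The cost is at most $nm\,w\Lambda$. Since $w/\tau=2^{v/2}\kappa a^{2/5}A^2$ and $n\le(n\kappa)^{2/3}$,

$$nm\le n+(nw/\tau)^{2/3}\lesssim2^v(n\kappa)^{2/3}A^4.$$

Finally, $a\lesssim a^{4/5}$ by (S7), which proves (S9). ∎

**Lemma S3.** *A phase of Algorithm 1 on $\mathcal T$ uses $\lesssim2^j(j+1)^2$ batches, with total expected cost $\lesssim B(\delta)\Phi(\mathcal T)$. Its last survivor satisfies $\|U(z_{\hat P})-\min_PU(z_P)\|_{20}\lesssim\delta$.*

*Proof.* Consider one call to Algorithm 2, conditionally on the points and on the earlier stages. We may regard the estimates of all grades as drawn independently in advance, and revealed when requested. For $Q\subseteq R$, the highest permitted grade is $v_Q=\lfloor\log_{16}(\Sigma_R/b_Q)\rfloor\ge0$. The call terminates, because each alarm uses up a refinement.

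*Accuracy.* Let $P^*$ minimize $U(z_P)$ among the survivors in $R$, and let $P'$ be the output. At the start of the last attempt, the score of $P'$ is at most that of $P^*$. That attempt brings every $Q$ with $P'\subseteq Q\subseteq R$ to grade $v_Q$ without an alarm. At its start, the error of such a cube was therefore at most

$$e_Q^{v_Q}+\sum_{v\ge1}2^{-v/4}\delta_Q\le e_Q^{v_Q}+6\delta_Q.$$

By (3) and (4),

$$U(z_{P'})-U(z_{P^*})\le\sum_{Q\supseteq P^*}\sum_{v\ge0}e_Q^v+\sum_{Q\supsetneq R}e_Q^0+\delta\Big(6+\max_{Q\subseteq R}\frac{e_Q^{v_Q}}{\delta_Q}\Big).$$

The first two sums run along fixed branches, so Lemma S2 and (4) bound their $L^{20}$ norms by $\lesssim\delta$. The twentieth moment of the maximum is

$$\lesssim\sum_{Q\subseteq R}2^{-10v_Q}\le\sum_{Q\subseteq R}16^{-v_Q}\le16\sum_{Q\subseteq R}b_Q/\Sigma_R=16.$$

In each stage, apply this bound to the call that contains the best survivor. If there is no such call, that survivor is retained. Summing over the $d$ stages proves the accuracy claim.

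*Cost.* Assign the *load* $4^vb_Q\eta_Q^{1/3}$ to the refinement $(Q,v)$, and put $V_Q=|Q|A_Q^4$. Fix a leaf $P$ and a number $\pi>0$. The refinements along the branch of $P$ with price at most $\pi$ have total load

$$\lesssim\sum_{Q\supseteq P,\ b_Q\le\pi}\sqrt{\pi b_Q}\,\eta_Q^{1/3}\lesssim\pi\sum_{Q\supseteq P}\min\Big\{\Big(\frac\pi{V_Q}\Big)^{1/3},\Big(\frac{V_Q}\pi\Big)^{1/2}\Big\}\lesssim\pi.\tag{S10}$$

The second inequality uses $b_Q=V_Q\eta_Q\le\pi$ and $\eta_Q\lesssim1$. For the third, note that descending $i$ levels multiplies $V_Q$ by at most $2^{-di}(1+Ci)^4$. Each interval $[u,2u]$ therefore contains a bounded number of the values $V_Q$ along a branch.

By (S10), an attempt that ends with an alarm at $(Q,v)$ has load $\lesssim16^vb_Q$, and the last attempt has load $\lesssim\Sigma_R$. By Lemma S2 and Markov's inequality, $(Q,v)$ raises an alarm with probability $\lesssim2^{-5v}$. The expected load of the call is thus

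$$\lesssim\Sigma_R+\sum_{Q\subseteq R}\sum_{v\ge1}2^{-5v}16^vb_Q\lesssim\Sigma_R.$$

The decision to perform a refinement is independent of its batch, so Lemma S2 bounds its conditional expected cost. If $Q$ reaches grade $\bar v\ge1$, then $\sum_{v=1}^{\bar v}2^v\Lambda_Q\le4^{\bar v}+\Lambda_Q^2$. Hence the expected cost of the call is

$$\lesssim B(\delta)\sum_{Q\subseteq R}b_Q(1+\Lambda_Q^2).$$

The cubes $R$ of one stage are disjoint. Each of the at most $d+1$ sets of grade-0 estimates has expected cost $\lesssim B(\delta)\sum_Qb_Q(1+\Lambda_Q^2)$. Averaging over the points with Lemma S1 proves the cost claim.

*Batches.* Put $j'=\lceil j/d\rceil$. At the start of a stage at level $k$, each dyadic cube of level $k+j'$ meets at most one survivor. This holds initially because $k+j'\ge j$, and later because of the preceding stage. So a call has at most $2^{dj'}\le2^{j+d}$ survivors, each with at most $j+1$ cubes on its branch.

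By (S7), $b_Q\ge2^{-(d+1)j}$ and $\Sigma_R\lesssim(j+1)^5$, so $v_Q\lesssim j+1$. A call therefore performs $\lesssim2^j(j+1)^2$ refinements. The calls of a stage share their batches, and there are $d$ stages. ∎
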